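# A COUNTING PROOF OF THE LOCAL ORACLE PROPERTY IN FUNCTIONAL ADDITIVE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Zhang, Lian, Li and Zhu (2021) states that, in functional additive quantile regression, the oracle spline estimator is a local minimizer of the SCAD penalized objective with probability tending to one. We give a short proof, whose main step counts the observations at which the residual and the error differ in sign. We retain their model, their growth conditions and their whole range of tuning parameters. We add a density condition on the principal component scores, and show by an example that the theorem is false without some condition of this kind. Models that change with the sample size are also covered, under further restrictions on the shape of the components and on either the active indices or the number of candidates.

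*Key words and phrases:* Additive quantile regression, functional data, oracle property, SCAD penalty, splines.

## 1. Introduction

Functional additive quantile regression describes the $\tau$th conditional quantile of a response $y$ through the principal component scores of a random curve $X$. Let $\xi_k$ be the $k$th score, let $\lambda_k$ be its variance, and put $\zeta_k=\Phi(\lambda_k^{-1/2}\xi_k)$, where $\Phi$ maps $\mathbb R$ smoothly into $[0,1]$. The model is

$$
Q_y(\tau\mid X)=g(\zeta)=f_0+\sum_{j\in\mathcal S^*}f_j(\zeta_j), \tag{1.1}
$$

where $\mathcal S^*\subseteq\{1,\dots,s\}$ is an unknown set of $q$ active indices. It combines the additive structure of Müller and Yao (2008) with the functional quantile regression studied by Kato (2012). Zhang, Lian, Li and Zhu (2021), henceforth ZLLZ, fit (1.1) using estimated scores, B-splines and a SCAD penalty. Their main result, Theorem 2, says that the estimator computed with knowledge of $\mathcal S^*$ is a local minimizer of the penalized objective with probability tending to one.

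The established route to such results is that of Wang, Wu and Li (2012) and Sherwood and Wang (2016), which ZLLZ follow; see also Sherwood and Maidman (2022). One writes the objective as a difference of convex functions and bounds its subgradient at the oracle estimator. The subgradient is discontinuous in the parameter. It is therefore centered and controlled uniformly over a neighborhood of the truth by a covering argument, while its mean and the interpolated observations are treated separately. Our comparison with ZLLZ rests on their article; we have not consulted its online supplement.

We replace this uniform approximation by a count. An observation contributes differently to the subgradient at the estimator and at the truth only if its error is no larger in magnitude than the error of the fit. Because B-splines are local, the error of the fit on a knot interval is controlled by a few coefficients. Apart from exceptions caused by estimating the scores, the observations that matter thus lie in a few thin boxes, and a binomial tail bound counts them. The count includes the interpolated observations. No covering of the parameter space, convex-difference criterion or expansion of the error density is needed.

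Several ingredients are known. The reduction to a signal bound and a subgradient bound appears in the works above and in Fan, Xue and Zou (2014). The dual vector is, up to an affine change, the vector of regression rank scores of Gutenbrunner and Jurečková (1992). Obtaining a rate from convexity and the contraction inequality follows Belloni and Chernozhukov (2011) and Kato (2011). Belloni et al. (2019) dominate a sign change by the event that the error is small, in order to bound a variance in a maximal inequality. Here that domination is applied interval by interval and bounds the subgradient directly.

Two points of scope should be stated at once. First, ZLLZ list no density condition on the scores, although they invoke spline eigenvalue bounds that presuppose one. We state such a condition, (D) below, and show that it cannot simply be omitted. Second, under (D) we prove the full theorem for their sampling model of independent copies of one pair $(y,X)$. If the model also changes with $n$, we need the two restrictions in (3.4). We do not claim that version without them.

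Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs follow in the Supplementary Material at the end of this paper.

## 2. Methodology

Let $(y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(y,X)$. Each curve is observed either completely or at $N_i$ points with measurement error. The observation times and measurement errors are independent of the pairs $(y_i,X_i)$. The estimated scores $\hat\zeta_{ik}\in[0,1]$ are computed from the curve data alone, as in Wong, Li and Zhu (2019).

Let $b_1,\dots,b_J$ be the normalized B-splines of degree $l$ on $[0,1]$, with $K=K_n$ quasi-uniform interior knots and $J=K+l+1$. Throughout, $c$ and $C$ are positive constants that may change from line to line. We use the following standard facts (Schumaker (2007)).

- The $b_p$ are nonnegative and sum to one, with $b_1(0)=b_J(1)=1$.
- The support $I_p$ of $b_p$ is an interval of length at most $C/K$.
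- A spline $\sum_p x_pb_p$ has $L_2$ norm of exact order $K^{-1/2}\|x\|_2$, and Lipschitz constant at most $CK\|x\|_2$.

With $\bar b_{km}=n^{-1}\sum_i b_m(\hat\zeta_{ik})$, the fitted function and the objective of ZLLZ are

$$
g_\theta(z)=K^{-1/2}\theta_0+\sum_{k=1}^s\sum_{m=1}^{J-1}\theta_{km}\{b_{m+1}(z_k)-\bar b_{k,m+1}\},
$$

$$
S_n(\theta)=n^{-1}\sum_{i=1}^n\rho_\tau\{y_i-g_\theta(\hat\zeta_i)\}+\sum_{k=1}^s p_\lambda(\|\theta_k\|_1),
$$

where $\rho_\tau(u)=|u|+(2\tau-1)u$. We need only two properties of the SCAD penalty: $p_\lambda(t)=\lambda t$ on $[0,\lambda]$, and $p_\lambda$ is constant on $[a\lambda,\infty)$ for a fixed $a>2$.

An *oracle estimator* $\theta^*$ is any minimizer of the unpenalized loss subject to $\theta_k=0$ for $k\notin\mathcal S^*$. Write $g^*=g_{\theta^*}$. All of our bounds hold simultaneously for all such minimizers.

## 3. Asymptotic Properties

We first give the convergence rate of the oracle estimator and then its local optimality. The integer $q\ge1$ and the law of $X$ are fixed. We call the model *fixed* if $\mathcal S^*$, the $f_j$ and the error law do not depend on $n$ either. Otherwise, the constants in the conditions below must be uniform in $n$.

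### 3.1. Oracle estimator

**(C1) Condition on the curves:** $E\|X\|^4<\infty$. For all $k\ne k'$, $E(\xi_k^2\xi_{k'}^2)\le C\lambda_k\lambda_{k'}$ and $E(\xi_k^2-\lambda_k)^2<C\lambda_k^2$. For some $\beta>1$, $\lambda_k\asymp k^{-\beta}$ and $\lambda_k-\lambda_{k+1}\ge ck^{-1-\beta}$.

We use this condition only through the following published bound, which ZLLZ also import. It concerns the estimation of the scores and involves no responses, splines or penalty.

**Lemma 1** (Wong, Li and Zhu (2019), Proposition 1, in the form quoted by ZLLZ). *Let (C1) hold, let $\Phi'$ be bounded, and let $\min_iN_i>C_1n^{1/4}$ for some $C_1>0$. There are constants $C$ and $C_2$ such that $E(\hat\zeta_{ik}-\zeta_{ik})^2\le Ck^2/n$ for all $k\le G_n=C_2n^{1/(2+2\beta)}$.*

**(C2) Condition on the errors:** Given $X_i$, the error $\epsilon_i=y_i-g(\zeta_i)$ has distribution function $F_i$ with $F_i(0)=\tau$. On a fixed neighborhood of zero, its density lies between two positive constants.

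**(C3) Condition on the components:** For $j\in\mathcal S^*$, the function $f_j$ is nonzero, satisfies $Ef_j(\zeta_j)=0$, and has bounded Hölder norm of order $r$, where $3/2<r\le l+1$.

**(D) Condition on the score distribution:** The density of $(\zeta_j)_{j\in\mathcal S^*}$ is at least $c$ on $[0,1]^q$. For $j\in\mathcal S^*$ and $k\notin\mathcal S^*$, the density of $(\zeta_j,\zeta_k)$ is at most $C$.

Conditions (C1)–(C3) are those of ZLLZ, without their bound on the derivative of the error density. Condition (D) is of the kind customary for additive splines (Stone (1985); Huang, Horowitz and Wei (2010)). It holds when $X$ is Gaussian and $\Phi$ is the normal distribution function, because the $\zeta_k$ are then independent and uniform.

By (C3) and spline approximation (Schumaker (2007)), there is a nonrandom additive spline $g^0$ in the active variables with

$$
\|g^0-g\|_\infty\le CK^{-r}. \tag{3.1}
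$$

Let $\theta^0$ be its coefficient vector, so that $g^0=g_{\theta^0}$. Every additive spline in the active variables can also be written uniquely as

$$
\Delta_e(z)=\sum_{j\in\mathcal S^*}\sum_{p=1}^Je_{jp}b_p(z_j),
$$

where all components except the first integrate to zero over $[0,1]$. Arrays $e$ are always normalized in this way. Define $e^*$ by $g^*-g^0=\Delta_{e^*}$, and put

$$
\kappa=\max\mathcal S^*\le s,\qquad \delta=\frac{\sqrt K+\kappa}{\sqrt n}+K^{-r}.
$$

**Theorem 1.** *Assume the conditions of Lemma 1, (C2), (C3) and (D). If $s\le G_n$, $K\to\infty$ and $K^3s^2\ll n$, then*

$$
n^{-1}\sum_{i=1}^n\{g^*(\hat\zeta_i)-g(\zeta_i)\}^2=O_p(\delta^2),\qquad \|e^*\|_2=O_p(\sqrt K\delta). \tag{3.2}
$$

**Remark 1.** The first bound contains the prediction rate in Theorem 1 of ZLLZ, without their second growth condition. We state the coefficient bound for $e^*$ rather than $\theta^*-\theta^0$, because the coordinates $\theta$ are poorly conditioned. The block $\theta_j=(1,\dots,1)^T$ has norm of order $\sqrt K$, but up to a constant it represents $-b_1$, whose $L_2$ norm is of order $K^{-1/2}$. A rate for $\theta^*-\theta^0$ is not needed below.

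### 3.2. SCAD penalized estimator

The remaining condition of ZLLZ keeps the active components away from zero.

**(C4) Condition on the signal:** For some $\alpha>0$, $\min_{j\in\mathcal S^*}\|\theta_j^0\|_2\ge c\sqrt{K/n}\,(\sqrt K+s)n^\alpha$.

**Theorem 2.** *Assume the conditions of Theorem 1 and (C4). Let $K\asymp n^{1/(2r+1)}$ and*

$$
\max\{1/\sqrt n,\ s/\sqrt{Kn}\}\ll\lambda\ll\sqrt{K/n}\,(\sqrt K+s)n^\alpha. \tag{3.3}
$$

*If the model is fixed, then with probability tending to one every oracle estimator is a local minimizer of $S_n$. The same holds for models that depend on $n$, provided that*

$$
\begin{aligned}
&\text{(i)}\quad \|f_j-f_j(0)\|_{L_2}\le C\inf_{x\in\mathbb R}\|f_j-x\|_{L_2}\quad\text{for all } j\in\mathcal S^*;\\
&\text{(ii)}\quad \kappa=O(1)\quad\text{or}\quad K^3s^3=O(n).
\end{aligned}\tag{3.4}
$$

**Remark 2.** A fixed model satisfies (3.4), since its $f_j$ are nonconstant and $\kappa$ is fixed. One proof therefore covers both statements. Part (i) is unchanged when $f_j$ is multiplied by a scalar. Hence components of fixed shape may decay as fast as (C4) allows.

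### 3.3. Role of the score distribution

Conditions (C1)–(C4) allow discrete scores, and in that case the conclusion can fail.

**Proposition 1.** *Theorem 2 is false if (D) is deleted, even for a fixed model with $q=1$ and completely observed curves.*

## 4. Conclusion

Under the density condition (D), the local oracle property follows from a convergence rate and a count of sign changes. The penalty enters only through its linear part near zero and its flat tail. We leave open whether (3.4) can be removed for models that change with $n$.

## Supplementary Material

Write $\|u\|_n^2=n^{-1}\sum_iu_i^2$. Let $\mathcal X$ be the $\sigma$-field generated by the curves, the observation times and the measurement errors. Given $\mathcal X$, the scores and their estimates are fixed, and the $\epsilon_i$ are independent with distribution functions $F_i$. Since $0\le F_i\le1$, condition (C2) gives

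$$
|F_i(t)-\tau|\le C|t|,\qquad P(|\epsilon_i|\le |t|\mid\mathcal X)\le C|t|\qquad\text{for all }t. \tag{S.1}
$$

Put $D_i=\max_{j\in\mathcal S^*}|\hat\zeta_{ij}-\zeta_{ij}|$ and $\gamma_i=g^0(\hat\zeta_i)-g(\zeta_i)$. The $f_j$ are Lipschitz, so (3.1) and Lemma 1 give

$$
|\gamma_i|\le C(K^{-r}+D_i),\qquad ED_i^2\le C\kappa^2/n,\qquad E\|\gamma\|_n^2\le C\delta^2. \tag{S.2}
$$

### S1. Proof of Theorem 1

We use symmetrization and contraction in the following form (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). Let $\varphi_i$ be independent random 2-Lipschitz functions with $\varphi_i(0)=0$, let $\sigma_i$ be independent random signs, and let $T\subset\mathbb R^n$ be bounded. Then

$$
E\sup_{t\in T}\Big|\sum_i\{\varphi_i(t_i)-E\varphi_i(t_i)\}\Big|\le8E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|. \tag{S.3}
$$

*Step 1: the design.* We show that, with probability tending to one,

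$$
\|e\|_2\le C\sqrt K\,\|\Delta_e(\hat\zeta)\|_n\quad\text{for all }e. \tag{S.4}
$$

The components of $\Delta_e$ are orthogonal in $L_2([0,1]^q)$, so (D) gives $E\Delta_e(\zeta_i)^2\ge c\|e\|_2^2/K$. The vector $(b_p(\zeta_{ij}))_{j,p}$ has squared norm at most $q$. Its sample second moment matrix therefore differs from its mean by $O_p(n^{-1/2})=o_p(1/K)$ in Frobenius norm. This proves (S.4) for the true scores. Replacing them by the estimates changes the empirical norm by at most

$$
CK\|e\|_2\|D\|_n=\|e\|_2\,O_p(K\kappa/\sqrt n)=\|e\|_2\,o_p(K^{-1/2}),
$$

because $K^3\kappa^2\ll n$. This proves (S.4).

*Step 2: the loss on a sphere.* Let $V\subset\mathbb R^n$ be the space of vectors $(\Delta_e(\hat\zeta_i))_{i\le n}$, whose dimension is at most $qJ$. The vector $\Delta_{e^*}(\hat\zeta)$ minimizes over $V$ the convex function

$$
L(\Delta)=n^{-1}\sum_i\{\rho_\tau(\epsilon_i-\gamma_i-\Delta_i)-\rho_\tau(\epsilon_i-\gamma_i)\}.
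$$

Fix $M$ and let $T=\{\Delta\in V:\|\Delta\|_n=M\delta\}$. On the event (S.4), every $\Delta\in T$ satisfies $\max_i|\Delta_i|\le CM\sqrt K\delta\to0$.

The convex function

$$
m_i(t)=E\{\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)\mid\mathcal X\}=2\int_0^t\{F_i(x)-\tau\}\,dx
$$

is at most $Ct^2$ everywhere, by (S.1), and at least $ct^2$ near zero, by (C2). Since $\Delta_i/2$ is the midpoint of $\gamma_i+\Delta_i$ and $-\gamma_i$,

$$
m_i(\gamma_i+\Delta_i)-m_i(\gamma_i)\ge2m_i(\Delta_i/2)-m_i(-\gamma_i)-m_i(\gamma_i)\ge c\Delta_i^2-C\gamma_i^2.
$$

Hence $E\{L(\Delta)\mid\mathcal X\}\ge cM^2\delta^2-C\|\gamma\|_n^2$ on $T$.

The projection of $(\sigma_i)$ onto $V$ has expected squared norm $\dim V$. Applying (S.3) given $\mathcal X$, we obtain

$$
E\Big[\sup_{\Delta\in T}|L(\Delta)-E\{L(\Delta)\mid\mathcal X\}|\ \Big|\ \mathcal X\Big]\le8M\delta\sqrt{qJ/n}\le CM\delta^2.
$$

By (S.2) and Markov's inequality, $L>0$ throughout $T$ with probability at least $1-C/M-C/M^2-o(1)$. Since $L$ is convex and $L(0)=0$, all of its minimizers then lie inside the sphere. Thus $\|\Delta_{e^*}(\hat\zeta)\|_n=O_p(\delta)$, and (3.2) follows from (S.2) and (S.4). $\square$

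### S2. Proof of Theorem 2

By Remark 2, we may assume (3.4). The choice of $K$ gives $\sqrt n\,\delta\asymp\sqrt K+\kappa$.

*Step 1: two sufficient inequalities.* Optimality of $\theta^*$ provides subgradients $v_i\in\partial\rho_\tau\{y_i-g^*(\hat\zeta_i)\}$ such that $v=(v_i)$ is orthogonal to $V$, which contains the constants. Put

$$
U=\max_{k\notin\mathcal S^*,\ m\le J}\Big|n^{-1}\sum_iv_ib_m(\hat\zeta_{ik})\Big|.
$$

It suffices to show that, with probability tending to one,

$$
\min_{j\in\mathcal S^*}\|\theta_j^*\|_1>a\lambda\qquad\text{and}\qquad U\le\lambda. \tag{S.5}
$$

Indeed, under the first inequality the penalty near $\theta^*$ equals a constant plus $\lambda\sum_{k\notin\mathcal S^*}\|\theta_k\|_1$. For $\theta$ near $\theta^*$, convexity of $\rho_\tau$ and $v\perp V$ then give

$$
S_n(\theta)-S_n(\theta^*)\ge-n^{-1}\sum_iv_i(g_\theta-g^*)(\hat\zeta_i)+\lambda\sum_{k\notin\mathcal S^*}\|\theta_k\|_1\ge(\lambda-U)\sum_{k\notin\mathcal S^*}\|\theta_k\|_1\ge0.
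$$

*Step 2: the active blocks.* For $j\in\mathcal S^*$, let $\phi_j^0=\sum_m\theta^0_{jm}b_{m+1}$ and $\phi_j^*=\sum_m\theta^*_{jm}b_{m+1}$. Since $\phi_j^0(0)=0$, (3.1) shows that $\phi_j^0$ is uniformly within $CK^{-r}$ of $f_j-f_j(0)$. Also, $\phi_j^*-\phi_j^0$ equals $\sum_pe^*_{jp}b_p$ up to a constant. By (3.4)(i) and Theorem 1,

$$
\|\phi_j^0\|_{L_2}\le C\inf_x\|f_j-x\|_{L_2}+CK^{-r}\le C\|\phi_j^*\|_{L_2}+O_p(\delta).
$$

In terms of coefficients, this says

$$
\|\theta_j^*\|_1\ge\|\theta_j^*\|_2\ge c\|\theta_j^0\|_2-O_p(\sqrt K\delta).
$$

By (C4) and (3.3), $\|\theta_j^0\|_2$ is of larger order than both $\sqrt K\delta$ and $\lambda$. This proves the first inequality in (S.5).

*Step 3: counting points in boxes.* Let $h\in[1/K,1]$, to be chosen later. Set aside the observations whose scores are poorly estimated,

$$
\mathcal B=\{i:D_i>1/K\ \text{ or }\ \max_{k\le s}|\hat\zeta_{ik}-\zeta_{ik}|>h\}.
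$$

Lemma 1 and Markov's inequality give $E|\mathcal B|\le Cn\mu$, where $\mu=K^2\kappa^2/n+s^3/(nh^2)$. For $j\in\mathcal S^*$, $k\notin\mathcal S^*$ and $p,m\le J$, define

$$
N_{jp}^{km}(t)=\#\{i\notin\mathcal B:\hat\zeta_{ij}\in I_p,\ \hat\zeta_{ik}\in I_m,\ |\epsilon_i|\le t\}.
$$

We claim that, with probability tending to one, for all these indices and all $t\in[0,\infty]$,

$$
N_{jp}^{km}(t)\le C\{(nh/K)\min(t,1)+\log n\}. \tag{S.6}
$$

For each observation counted, the true pair $(\zeta_{ij},\zeta_{ik})$ lies in a nonrandom rectangle of area at most $Ch/K$. By (D) and (S.1), the count is therefore at most a binomial variable $N$ with mean at most $C(nh/K)\min(t,1)$. Since $Ee^N\le e^{2EN}$, we have $P(N\ge2EN+3\log n)\le n^{-3}$.

Take a union bound over the indices and over $t\in\{1/n,2/n,\dots,1,\infty\}$. There are $O(sK^2n)=O(n^2)$ cases. Rounding any other $t$ up to this set proves (S.6).

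Setting $t=\infty$, summing over $p$ and adding $|\mathcal B|$, we also obtain

$$
\omega:=\max_{k\notin\mathcal S^*,\,m}n^{-1}\sum_ib_m(\hat\zeta_{ik})=O_p(h+\mu). \tag{S.7}
$$

*Step 4: counting sign changes.* Let $\psi_i=2\{\tau-I(\epsilon_i\le0)\}$ and $u_i=g^*(\hat\zeta_i)-g(\zeta_i)$. The $i$th residual is $\epsilon_i-u_i$. If $|\epsilon_i|>|u_i|$, it is nonzero and has the sign of $\epsilon_i$, so that $v_i=\psi_i$. Therefore

$$
|v_i-\psi_i|\le2I(|\epsilon_i|\le|u_i|). \tag{S.8}
$$

Now $u_i=\gamma_i+\Delta_{e^*}(\hat\zeta_i)$. The $j$th component of $\Delta_{e^*}(\hat\zeta_i)$ is an average of those $e^*_{jp}$ for which $\hat\zeta_{ij}\in I_p$. Choose a large constant $C_0$ and put $t_{jp}=C_0(K^{-r}+|e^*_{jp}|)$. By (S.2), each $i$ satisfies

$$
|u_i|\le C_0D_i\quad\text{or}\quad |u_i|\le t_{jp}\ \text{ for some }(j,p)\text{ with }\hat\zeta_{ij}\in I_p.
$$

By Theorem 1, $\|t\|_2=O_p(\sqrt K\delta)$.

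Fix $k\notin\mathcal S^*$ and $m$, and write $w_i=b_m(\hat\zeta_{ik})\in[0,1]$. Then (S.8) gives $|\sum_iv_iw_i|\le R_1+2R_2+2R_3$, where

$$
R_1=\Big|\sum_iw_i\psi_i\Big|+2\sum_iw_iI(|\epsilon_i|\le C_0D_i),
$$

$$
R_2=\sum_{j,p}N_{jp}^{km}(t_{jp}),\qquad R_3=\#\{i\in\mathcal B:|\epsilon_i|\le\|t\|_2\}.
$$

We bound these terms uniformly in $(k,m)$.

Given $\mathcal X$, each of the two sums in $R_1$ has independent terms with ranges of length at most $2w_i$, and $\sum_iw_i^2\le n\omega$. The first sum has mean zero. By (S.1), the second has mean at most $C\sum_iw_iD_i\le Cn\sqrt\omega\|D\|_n$. By Hoeffding's (1963) inequality, each deviates from its mean by more than $2\sqrt{n\omega\log n}$ with probability at most $2n^{-2}$. A union bound over the $O(n)$ pairs $(k,m)$, with (S.2) and (S.7), gives

$$
R_1=O_p\{\sqrt{n(h+\mu)}\,(\kappa+\sqrt{\log n})\}.
$$

The bound (S.6) holds for all thresholds at once, so it applies to the random $t_{jp}$. Using $\|t\|_1\le\sqrt{qJ}\,\|t\|_2$, we get

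$$
R_2\le C\{(nh/K)\|t\|_1+K\log n\}=O_p(nh\delta+K\log n).
$$

Finally, $\mathcal B$ is $\mathcal X$-measurable. For fixed $M$, the count $R_3$ with $\|t\|_2$ replaced by $M\sqrt K\delta$ therefore has mean at most $CM\sqrt K\delta\,n\mu$, by (S.1). Hence $R_3=O_p(n\sqrt K\delta\mu)$.

Adding the three bounds, and using $K\log n\ll\sqrt n$,

$$
\sqrt n\,U=O_p\big\{\sqrt{h+\mu}\,(\kappa+\sqrt{\log n})+(\sqrt K+\kappa)(h+\sqrt K\mu)+1\big\}. \tag{S.9}
$$

*Step 5: the choice of $h$.* Suppose first that $\kappa=O(1)$. Take $h=K^{-1/2}$, so that $\mu=O\{(K^2+Ks^3)/n\}$. Because $r>3/2$ and $\beta>1$, we have $K=O(n^{1/4-c})$ and $s=O(n^{1/4})$. Thus $h+\mu$ tends to zero polynomially fast, and the first term in (S.9) vanishes. The second is $O(1+K\mu)=O(1+s/K)$, because $K^3s^2\ll n$.

Suppose instead that $K^3s^3=O(n)$. Take $h=1/K$, so that $\mu=O(1/K)$. Both terms are then $O(1+s/\sqrt K)$.

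In either case, $U=O_p(1/\sqrt n+s/\sqrt{Kn})=o_p(\lambda)$ by (3.3). This proves the second inequality in (S.5), and the theorem. $\square$

### S3. Proof of Proposition 1

Take $\tau=1/2$ and $r=2$. Let $X=\sum_kk^{-1}\eta_k\chi_k$, where the $\chi_k$ are orthonormal functions and the $\eta_k$ are independent random signs. Let $\Phi$ be smooth, equal to zero on $(-\infty,-1/2]$ and equal to one on $[1/2,\infty)$. Then $\zeta_k=(1+\eta_k)/2$. Let $y=\zeta_1-1/2+\epsilon$, with $\epsilon$ standard normal and independent of $X$. Conditions (C1)–(C3) hold, and $\|\theta_1^0\|_2\asymp\sqrt K$.

First fix $s$ and $M$, and let $\lambda=M/\sqrt n$. The curves are bounded in norm, and the first $s$ sample eigenpairs are consistent, with the usual choice of signs. Hence, with probability tending to one, $\hat\zeta_{ik}=\zeta_{ik}$ for all $i\le n$ and $k\le s$.

On this event, an oracle estimator fits a median within each of the two groups determined by $\zeta_{i1}$. Let $v_i$ be the signs of the residuals from the midpoint medians. They sum to zero and are independent of $(\eta_{ik})_{i\le n,\,k\ge2}$. Almost surely, any choice of medians alters at most two of these signs and leaves at most two zero residuals.

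For $2\le k\le s$, add $x\,b_J(\hat\zeta_{ik})=x\zeta_{ik}$ to the fit. For small $x$ of either sign, the penalty increases by $\lambda|x|$. Local minimality therefore requires

$$
\Big|\sum_iv_i\eta_{ik}\Big|\le2n\lambda+O(1),\qquad k=2,\dots,s.
$$

After division by $\sqrt n$, these sums converge jointly to independent standard normal variables. The probability that some oracle estimator is a local minimizer thus has upper limit at most $\{P(|Z|\le2M)\}^{s-1}$, where $Z$ is standard normal.

For each integer $M$, choose $s(M)$ so that this bound is below $1/2$. Now let $M=M_n\to\infty$ so slowly that $M_n$ and $s(M_n)$ are at most $\log n$, and the probability remains below $1/2$ for all large $n$. With $\alpha$ small, every hypothesis of Theorem 2 other than (D) holds, but its conclusion fails. $\square$

## References

- Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics* **39**, 82–130.
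- Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* **213**, 4–29.
- Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* **42**, 819–849.
- Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics* **20**, 305–330.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.
- Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *The Annals of Statistics* **38**, 2282–2313.
- Kato, K. (2011). Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458.
- Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics* **40**, 3108–3136.
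- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.
- Müller, H.-G. and Yao, F. (2008). Functional additive models. *Journal of the American Statistical Association* **103**, 1534–1544.
- Schumaker, L. (2007). *Spline Functions: Basic Theory*. 3rd Edition. Cambridge University Press, Cambridge.
- Sherwood, B. and Maidman, A. (2022). Additive nonlinear quantile regression in ultra-high dimension. *Journal of Machine Learning Research* **23**(63), 1–47.
- Sherwood, B. and Wang, L. (2016). Partially linear additive quantile regression in ultra-high dimension. *The Annals of Statistics* **44**, 288–317.
- Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics* **13**, 689–705.
- Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *Journal of the American Statistical Association* **107**, 214–222.
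- Wong, R. K. W., Li, Y. and Zhu, Z. (2019). Partially linear functional additive models for multivariate functional data. *Journal of the American Statistical Association* **114**, 406–418.
- Zhang, Y., Lian, H., Li, G. and Zhu, Z. (2021). Functional additive quantile regression. *Statistica Sinica* **31**, 1331–1351.
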